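# Optimal Statistical Matching via Schrödinger Bridge without Auxiliary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical matching must relate a target $Y$ to auxiliary variables $Z$ when one file records $(X,Y)$ and another records $(X,Z)$. The Schrödinger bridge of Koo, Lim and Sohn uses an alignment cost computed from the two files, but its guarantees need an unobservable sign condition and its tuning needs outside information. We ask how much the two files can deliver by themselves. We answer this for high-dimensional Gaussian populations with uniformly random eigenvectors and an arbitrary unknown spectrum, bounded away from zero and infinity.

The alignment cost helps when predictors have diminishing returns and hurts when they have increasing returns. Its best regularization can be computed from the files. We then determine the exact minimax gain over all matching procedures and attain it with a bridge built on a new spectral cost. The joint law can be recovered if and only if the fraction of shared variables is at least the absolutely continuous mass of the spectrum. Conditional independence is optimal if and only if the spectrum is a Marchenko–Pastur law or a point mass.

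## 1 Introduction

Surveys, registers and biological assays often measure overlapping sets of variables on different individuals. Statistical matching combines such sources (Rubin, 1986; D'Orazio et al., 2006). A recipient file gives the marginal $P_{X,Y}$ of a population $P$, and a donor file gives $P_{X,Z}$. The analyst must choose a law $Q$ from the set $\Pi$ of joint laws with these marginals.

The default choice is the conditional independence assumption (CIA), $P_\rho=P_XP_{Y|X}P_{Z|X}$, under which $Z$ is useless for predicting $Y$. Koo, Lim and Sohn (2026), hereafter KLS, replace it by the Schrödinger bridge
$$Q^\star=\arg\min_{Q\in\Pi}\{\mathbb E_Q[c]+\lambda\,\mathrm{KL}(Q\|P_\rho)\}.\tag{1}$$
Their main observable cost is
$$c_{\rm align}(y,z)=\big|\mathbb E[X\mid Y=y]-\mathbb E[X\mid Z=z]\big|^2.$$
They prove that the bridge improves on CIA for large $\lambda$ if $\delta_c=(\mathbb E_{P_\rho}-\mathbb E_P)[c]>0$. For Gaussian populations with scalar $Y$ and $Z$, some $\lambda$ then recovers $P$. Both $\delta_c$ and that $\lambda$ depend on the unobserved part of $P$, and KLS tune $\lambda$ on fully observed triplets.

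Why should a cost computed from the two files point in the right direction, and how good can such a cost be? Against an unrestricted population nothing can be gained, since $P$ may equal $P_\rho$. We instead fix the eigenvalues of the covariance matrix and take its eigenvectors at random. This imposes neither sparsity nor low rank. It does make the target statistically similar to the other variables, so the donor file carries information about how $Y$ relates to $Z$.

**Contributions.** Our contributions are threefold. First, we compute the limit of $\delta_c$ for the alignment cost, which settles its sign and gives its best $\lambda$ without triplets. Second, we find the minimax informative gain and prediction error for every spectrum. One bridge attains both without knowing the spectrum. The matching bound covers all procedures, even those given a number of triplets sublinear in the dimension. Third, we characterize the spectra for which all of the hidden dependence can be recovered, and those for which none can.

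## 2 A Spectral Schrödinger Bridge

### 2.1 Model and Gaussian bridge

Let $X\in\mathbb R^d$, $Z\in\mathbb R^q$ and $Y\in\mathbb R$. Put $m=d+q$ and $n=m+1$. We let $n\to\infty$ with $d/n\to\alpha\in(0,1)$, and write $\gamma=1-\alpha$. Fix $0<a<b$. The population is
$$P=\mathcal N(0,\Sigma),\qquad \Sigma=O\Lambda_nO^\top,$$
where $O$ is a Haar orthogonal matrix and $\Lambda_n$ is an unknown diagonal matrix with entries in $[a,b]$. We write $\Lambda_n\to\mu$ if the empirical distribution of these entries converges weakly to $\mu$.

Set $W=(X,Z)$, $T=\Sigma_{WW}$ and $v=\Sigma_{WY}$. As in the theory of KLS, the two marginals are known. Thus we observe $\mathcal F=(T,v_X,\Sigma_{YY})$ but not $v_Z$. The variances $\sigma^2_{Y|X}=\mathrm{Var}(Y|X)$ and $\sigma^2=\mathrm{Var}(Y|W)$ lie in $[a,b]$. We assess $Q$ by the informative gain of KLS and by its downstream error:
$$\Delta(Q)=\mathrm{KL}(P\|P_\rho)-\mathrm{KL}(P\|Q),\qquad \mathrm{MSE}(Q)=\mathbb E_P\big(Y-\mathbb E_Q[Y|W]\big)^2 .$$
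Both depend on $\Sigma$, and an outer $\mathbb E$ averages over it. Let $\mathcal L(x,y)=y\exp(x/y-1)$. Then $\mathcal L(x,y)\ge x$, with equality at $y=x$.

**Proposition 2.1.** *Let $c(y,z)=-2y\,u^\top z+c_1(y)+c_2(z)$ with $c_1,c_2$ quadratic. Put $\ell=u^\top\Sigma_{Z|X}u$, and let $\theta>0$ solve $\ell\theta^2+\lambda\theta/2=\sigma^2_{Y|X}$. Under the bridge (1),*
$$Y\mid W\sim\mathcal N\big(\mathbb E_P[Y|X]+\theta u^\top(Z-\mathbb E_P[Z|X]),\ \lambda\theta/2\big).$$
*Moreover $\delta_c=2u^\top\Sigma_{ZY|X}$, and*
$$\mathrm{MSE}=\sigma^2_{Y|X}-\theta\delta_c+\theta^2\ell,\qquad \Delta=\frac12\log\frac{\sigma^2_{Y|X}}{\mathcal L(\mathrm{MSE},\lambda\theta/2)}.\tag{2}$$
*If $\delta_c<0$, every $\lambda$ is worse than CIA in both criteria. If $\delta_c>0$, both are optimized by*
$$\lambda^\star=4\ell\sigma^2_{Y|X}/\delta_c-\delta_c.\tag{3}$$

Gaussian bridges are known in closed form (Janati et al., 2020). For scalar $Z$, (3) is the recovery parameter of KLS. The alignment cost has $u=\Sigma_{ZZ}^{-1}\Sigma_{ZX}\Sigma_{XY}/\Sigma_{YY}$.

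### 2.2 Spectral completion

CIA completes $v$ by $T_{WX}T_{XX}^{-1}v_X$. We apply the same rule after transforming the eigenvalues of $T$. For a *filter*, meaning a continuous function $K:[a,b]\to(0,\infty)$, define
$$\hat v=K(T)_{WX}\,[K(T)_{XX}]^{-1}v_X,\qquad \sigma_K^2=\Sigma_{YY}-\hat v^\top T^{-1}\hat v .\tag{4}$$
When $\sigma_K^2>0$, let $Q_K$ be the bridge with
$$c_K(y,z)=\big(y-(T^{-1}\hat v)_Z^\top z\big)^2,\qquad \lambda_K=2\sigma_K^2 .$$
The Gaussian law obtained from $P$ by replacing $v$ with $\hat v$ lies in $\Pi$. It has the form in Proposition 2.1 with $\theta=1$, so it equals $Q_K$.

Let $\hat\mu$ be the empirical eigenvalue distribution of $T$, and write $g_\mu(\zeta)=\int(t-\zeta)^{-1}d\mu(t)$ for the Stieltjes transform. We use the CIA filter $K_0(t)=t$ and the filters
$$K_{\eta,\epsilon}(t)=|g_{\hat\mu}(t+i\eta)|^{-2}+\epsilon.\tag{5}$$

#### 2.2.1 Structural comparison to existing work

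Several earlier approaches complete a covariance without joint observations.

- **Low rank.** Ahfock et al. (2021) prove identifiability of factor models in file matching when there are sufficiently few factors. Cai et al. (2016) recover a missing block of an approximately low-rank matrix. These results do not need random eigenvectors. Ours do, but they cover every spectrum and give the exact error when recovery is impossible.
- **Graphical structure.** Schkoda et al. (2024) use causal models to predict the relation between two variables never observed together, with CIA as the baseline. We assume no graph.
- **Random matrices.** Janzing and Schölkopf (2018) use generic orientation and spectral measures to estimate otherwise unidentified confounding, and our model is in that spirit. Rule (4) is a weighted minimum-norm interpolation, for which the best weights are known to reflect the signal covariance (Wu and Xu, 2020). The filter (5) resembles the shrinkage function of Ledoit and Péché (2011).

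Here no signal covariance is supplied, and $v$ is not Gaussian given $T$. The work lies in finding the right weights and proving that no nonlinear procedure does better.

### 2.3 A tuning criterion from the two files

For $p\in(0,1)$, define $\kappa_p>0$ and $\tau(p)$ by
$$\int\frac{t}{t+\kappa_p}\,d\mu=p,\qquad \tau(p)=\frac{p\,\kappa_p}{1-p}.$$
Set $\tau(0)=\int t\,d\mu$ and $\tau(1)=(\int t^{-1}d\mu)^{-1}$. Then $\tau(p)$ is the limiting residual variance of $Y$ given a fraction $p$ of the other variables (Appendix A.2). The corresponding explained fraction is $R^2(p)=1-\tau(p)/\tau(0)$.

Write $g=g_\mu$. There is a unique finite measure $\nu$ on $[a,b]$, which we call the *companion* of $\mu$, such that
$$\int\frac{d\nu(t)}{t-\zeta}=\tau(0)-\zeta-\frac1{g(\zeta)}.\tag{6}$$
Up to normalization, it is the once-stripped measure from the theory of orthogonal polynomials. Since $g(-\kappa_p)=(1-p)/\kappa_p$,
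$$\int\frac{d\nu(t)}{t+\kappa_p}=\tau(0)-\tau(p).\tag{7}$$

For a filter $K$, put $h_K=\omega_KK/(1+\omega_KK)$, where $\omega_K>0$ is fixed by $\int h_K\,d\mu=\alpha$. Define
$$\mathcal R(K)=\int(t^{-1}+\chi_K)(1-h_K)^2\,d\nu,\qquad \chi_K=\frac{\int t^{-1}h_K^2\,d\mu}{\int h_K(1-h_K)\,d\mu}.\tag{8}$$
We will show that the error of (4) converges to $\tau(1)+\mathcal R(K)$. Let hats denote evaluation at $(\hat\mu,d/m)$ in place of $(\mu,\alpha)$.

The **spectral bridge** $\hat Q$ is defined as follows. The candidates are $K_0$ and the filters (5) with $\eta,\epsilon\in\{1,1/2,\dots,1/J_n\}$. Retain those with $\sigma_K^2\ge a/2$, which always include $K_0$. Then take $\hat Q=Q_K$ for a retained filter minimizing $\mathcal L(\hat\tau(1)+\hat{\mathcal R}(K),\sigma_K^2)$.

## 3 Theoretical properties

We first analyze the alignment cost and then optimize over all procedures. Proofs are in Appendix A.

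### 3.1 When the alignment cost helps

**Theorem 3.1.** *If $\Lambda_n\to\mu$, then $\delta_{c_{\rm align}}$ converges in probability to*
$$\delta=2\tau(\alpha)\tau(\gamma)\,\frac{\alpha R^2(\gamma)-\gamma R^2(\alpha)}{\alpha\tau(\gamma)-\gamma\tau(\alpha)},\tag{9}$$
*extended by continuity at $\alpha=1/2$. The denominator has the sign of $\alpha-\gamma$.*

*If $\delta<0$, then with probability tending to one every $\lambda$ is worse than CIA. If $\delta>0$, the best gain is bounded away from zero in probability. In that case, replacing $\delta_c$ by $\hat\delta$ in (3) attains the best $\Delta$ and MSE over all $\lambda$, up to $o_P(1)$.*

For $\alpha\neq1/2$, this says that $\delta>0$ exactly when the smaller of the blocks $X$ and $Z$ explains more variance *per variable* than the larger one. The unobservable sign condition of KLS thus becomes a condition of diminishing returns, which can be checked in the donor file.

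### 3.2 The optimal gain

Let $f$ be the density of the absolutely continuous part of $\mu$, and let $\alpha_c=\int f\,dt$ be its mass. The boundary value $g(t)=\lim_{\eta\downarrow0}g(t+i\eta)$ exists for almost every $t$. If $\alpha<\alpha_c$, define $\omega>0$ and $\mathcal E>0$ by
$$\int\frac{\omega f(t)}{\omega+|g(t)|^2}\,dt=\alpha,\qquad \mathcal E=\int\frac{f(t)}{t\,(\omega+|g(t)|^2)}\,dt.\tag{10}$$
The first integral increases from $0$ to $\alpha_c$, so $\omega$ is unique. If $\alpha\ge\alpha_c$, put $\mathcal E=0$. Finally, set
$$\tau^\star=\tau(1)+\mathcal E,\qquad \Delta^\star=\frac12\log\frac{\tau(\alpha)}{\tau^\star}.$$

**Theorem 3.2.**

*(i) There is a sequence $J_n\to\infty$, depending only on $a$, $b$ and the dimensions, such that for every $\mu$ and every $\Lambda_n\to\mu$,*
$$\liminf\mathbb E\,\Delta(\hat Q)\ge\Delta^\star,\qquad \limsup\mathbb E\,\mathrm{MSE}(\hat Q)\le\tau^\star .$$

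*(ii) Let $\mu$ have support in $(a,b)$. Consider arbitrary procedures that know $\mu$ and observe $\mathcal F$ together with $n_C=o(n)$ independent triplets from $P$. If a procedure returns a law $Q$, there is a sequence $\Lambda_n\to\mu$ with*
$$\limsup\mathbb E\,\Delta(Q)\le\Delta^\star .$$
*If it returns a predictor $\hat y$, there is a sequence $\Lambda_n\to\mu$ with $\liminf\mathbb E(Y-\hat y(W))^2\ge\tau^\star$.*

The oracle that knows $P$ has limiting error $\tau(1)$, so $\mathcal E$ is the exact price of never observing $Y$ and $Z$ together. In this minimax sense, a bridge with an $x$-independent quadratic cost is as good as any procedure, and a fixed validation set adds nothing in the limit.

### 3.3 Full recovery and no recovery

**Theorem 3.3.** *Let $\mu$ have support in $(a,b)$.*

*(i) Some procedure achieves $\mathbb E\,\mathrm{KL}(P\|Q)\to0$ along every sequence $\Lambda_n\to\mu$ if and only if $\alpha\ge\alpha_c$. In that case $\hat Q$ does so.*

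*(ii) We have $\Delta^\star\ge0$. Equality holds if and only if $\mu$ is a point mass or a scaled Marchenko–Pastur law with ratio in $(0,1)$.*

In a factor model with isotropic noise and fewer factors than variables, $\alpha_c$ is the number of factors divided by $n$. Part (i) then gives the familiar requirement of as many shared variables as factors. It also applies without any low-rank structure: for a purely singular spectrum, any positive shared fraction suffices.

One direction of (ii) has a classical explanation. For a Wishart matrix, $\Sigma_{ZY|X}$ is symmetrically distributed given $\mathcal F$. The converse says that every other nondegenerate spectrum allows a strict gain, at every $\alpha$.

## 4 Closed-form benchmarks

**Goal.** We evaluate the limiting formulas on four spectra. No simulations are involved. Following KLS, NAIVE predicts from $X$ alone and ORACLE knows the joint law.

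**Marchenko–Pastur.** With mean $1$ and ratio $\beta<1$, we have $d\nu=\beta t\,d\mu$. By (7), $R^2(p)=\beta p$. Returns are constant, and $\delta=\Delta^\star=0$.

**Semicircle.** With mean $1$ and variance $\beta<1/4$, we have $\nu=\beta\mu$ and $\tau(p)=(1+\sqrt{1-4\beta p})/2$. The ratio $R^2(p)/p=\beta/\tau(p)$ increases, so the alignment cost hurts at every $\lambda$. However, $\mathcal E=\gamma(1-\tau(1))$, and the spectral bridge closes a fraction $(1-\tau(\alpha))/\tau(1)$ of the gap to ORACLE.

**Factor models.** Consider $\beta I+n^{-1}FDF^\top$, where $\beta>0$, $F$ has independent standard Gaussian entries, and $D$ is diagonal. Suppose $n^{-1}\sum_i\delta_{D_{ii}}$ tends to a nonzero measure $H$ with compact support in $(0,\infty)$. The limiting spectrum satisfies (Silverstein and Bai, 1995)
$$\zeta=\beta-\frac1g+\int\frac{x}{1+xg}\,dH(x).$$
At $\zeta=-\kappa_p$ this becomes
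$$1=\frac{\beta}{\tau}+\int\frac{x}{\tau+xp}\,dH(x).$$
The right side is strictly convex in $(p,\tau)$ and decreasing in $\tau$. Hence $\tau(p)$ is strictly convex and $R^2(p)/p$ is strictly decreasing. For $\alpha\ne1/2$, the alignment cost therefore helps in every such model.

For square $F$ and $\beta=1$, $D=I$, one finds $\tau(p)=(2-p+\sqrt{4+p^2})/2$, $|g(t)|^{-2}=t-1$ on the support, and $\omega=\alpha/\gamma^2$.

**Two atoms.** Here $\alpha_c=0$, so recovery is complete.

*Table 1. Limiting downstream $R^2$ at $\alpha=3/4$.*

| Spectrum | Sign of $\delta$ | NAIVE | Optimal, $1-\tau^\star/\tau(0)$ | ORACLE | Gap closed |
|---|---|---|---|---|---|
| Marchenko–Pastur, $\beta=1/2$ | $0$ | 0.375 | 0.375 | 0.500 | 0% |
| Semicircle, $\beta=0.24$ | $-$ | 0.235 | 0.300 | 0.400 | 39% |
| $I+FF^\top/n$, square $F$ | $+$ | 0.153 | 0.174 | 0.191 | 55% |
| Equal atoms at 1 and 9 | $0$ | 0.558 | 0.640 | 0.640 | 100% |

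## 5 Conclusion

For a generically oriented Gaussian population, the spectrum of the donor file determines the limiting sign of the alignment cost, its best regularization, and the largest gain any procedure can guarantee. A Schrödinger bridge attains that gain without auxiliary data.

**Broader impacts and limitations.** That $Y$ is oriented like the other variables is a real assumption, and the two files cannot verify it. It should not be presumed for a specially constructed or sensitive target. Our results concern a scalar target and known marginals. They are asymptotic, and we give no rate for $J_n$. Files whose size is comparable to $n$, and targets whose dimension is proportional to $n$, remain open.

# Appendix

## A Proofs

Limits of random quantities are in probability unless stated otherwise.

### A.1 Proposition 2.1

*Proof.* Let $Q$ have marginal $P_W$ and the displayed conditional law. The equation for $\theta$ gives $Q\in\Pi$. The only term of its log density involving both $y$ and $z$ is $2yu^\top z/\lambda$. Hence
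$$\log(dQ/dP_\rho)=-c/\lambda+A(x,y)+B(x,z)$$
with $A,B$ quadratic. The objective (1) at $Q'\in\Pi$ is therefore $\lambda\mathrm{KL}(Q'\|Q)$ plus a constant, so $Q=Q^\star$.

The formula for $\delta_c$ and (2) follow by taking Gaussian expectations. If $\delta_c<0$, then $\mathcal L\ge\mathrm{MSE}>\sigma^2_{Y|X}$. If $\delta_c>0$, the MSE is minimized at $\theta=\delta_c/(2\ell)$, where it equals $\sigma^2_{Y|X}-\ell\theta^2\ge\sigma^2>0$. This $\theta$ corresponds to the positive value (3), at which $\mathrm{MSE}=\lambda\theta/2$. So $\mathcal L=\mathrm{MSE}$ there, and $\Delta$ is maximal too. ∎

### A.2 Two lemmas

Define $\mu_Y$ by $\int\varphi\,d\mu_Y=\varphi(\Sigma)_{YY}$.

**Lemma A.1.** *The companion $\nu$ exists and depends weakly continuously on $\mu$. If $\Lambda_n\to\mu$, then $\hat\mu\to\mu$, $\mu_Y\to\mu$, and $v^\top\varphi(T)v\to\int\varphi\,d\nu$ for continuous $\varphi$. In particular, $\Sigma_{YY}\to\tau(0)$ and $\sigma^2\to\tau(1)$.*

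*Proof.* The Schur complement formula gives
$$1/g_{\mu_Y}(\zeta)=\Sigma_{YY}-\zeta-v^\top(T-\zeta)^{-1}v.$$
So $\varphi\mapsto v^\top\varphi(T)v$ is the companion of $\mu_Y$. It is supported in $[a,b]$ and has mass at most $b^2$. Every finitely supported law is $\mu_Y$ for some matrix. Compactness and uniqueness of Stieltjes transforms then give existence and continuity in general.

Eigenvalue interlacing gives $\hat\mu\to\mu$. The variable $\varphi(\Sigma)_{YY}$ is a quadratic form in a uniform unit vector, with mean $n^{-1}\mathrm{tr}\,\varphi(\Lambda_n)$ and variance $O(1/n)$. Thus $\mu_Y\to\mu$. Finally, $\sigma^2=1/(\Sigma^{-1})_{YY}$. ∎

Let $\Gamma\in\mathbb R^{m\times q}$ embed the $Z$ coordinates, and set
$$G_K=\Gamma\big(\Gamma^\top K(T)^{-1}\Gamma\big)^{-1}\Gamma^\top .$$
For a single filter, the next lemma is a case of the equivalences of LeJeune et al. (2022). We need two filters and include a proof.

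**Lemma A.2.** *Let $\Lambda_n\to\mu$. Let $K_1,K_2$ be filters, with associated $G_j,h_j,\omega_j$. For continuous $\varphi,\psi,M$,*
$$\frac1n\mathrm{tr}\,G_1\varphi(T)\to\int\frac{\varphi h_1}{\omega_1}\,d\mu,\qquad v^\top\varphi(T)G_1\psi(T)v\to\int\frac{\varphi\psi h_1}{\omega_1}\,d\nu,$$
$$v^\top\varphi(T)G_1M(T)G_2\psi(T)v\to\int\varphi\psi\,(M+\chi)\frac{h_1h_2}{\omega_1\omega_2}\,d\nu,\qquad \chi=\frac{\int Mh_1h_2\,d\mu}{\int(1-h_1)h_2\,d\mu}.$$
*The same holds for filters that depend on $\hat\mu$ and converge uniformly to $K_1,K_2$.*

*Proof.* The law of $\Sigma$ is invariant under rotations of the $W$ coordinates. We may therefore replace the range of $\Gamma$ by an independent uniform subspace. Condition on $(T,v)$ and use a basis in which $T=\mathrm{diag}(t_i)$. Write $H_j=K_j(T)^{-1}$ and $M=M(T)$. Then $G_j=NA_j^{-1}N^\top$, where $N$ is an $m\times q$ standard Gaussian matrix and $A_j=N^\top H_jN$.

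Put $B=A_1^{-1}N^\top MNA_2^{-1}$, $x_j=\mathrm{tr}A_j^{-1}$ and $y=\mathrm{tr}B$. Since $\gamma<1$, with probability tending to one all singular values of $N$, and of $N$ with any one row removed, are of order $\sqrt m$. Then $A_j^{-1}$, $B$ and their row-deleted versions have norm $O(1/m)$. Deleting a row changes each by a matrix of rank at most three, and so changes its trace by $O(1/m)$.

By the Hanson–Wright inequality and a union bound, the quadratic form of row $i$ in each row-deleted matrix equals its trace plus $o_P(1)$, uniformly in $i$. The Sherman–Morrison formula now gives, uniformly in $i$,
$$(G_j)_{ii}=\frac{x_j}{1+x_j(H_j)_{ii}}+o_P(1),$$
$$(G_1MG_2)_{ii}=\frac{M_{ii}x_1x_2+y}{(1+x_1(H_1)_{ii})(1+x_2(H_2)_{ii})}+o_P(1).$$
The identity $\mathrm{tr}\,H_jG_j=q$ forces $x_j\to1/\omega_j$. Also $G_2H_1G_1=G_2$, so $\mathrm{tr}\,H_1G_1MG_2=\mathrm{tr}\,MG_2$. This forces $y/(x_1x_2)\to\chi$. The trace statement follows.

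The matrices $G_1$ and $G_1MG_2$ are bounded. Their conditional laws are invariant under conjugation by diagonal sign matrices, so their conditional means are diagonal. These means are therefore within $o(1)$, in operator norm, of $h_1(T)/\omega_1$ and $((M+\chi)h_1h_2)(T)/(\omega_1\omega_2)$.

Each bilinear form in the statement is an $O(1)$-Lipschitz function of the rotation that defines the subspace. By concentration on $SO(m)$, its conditional variance is $O(1/m)$. Lemma A.1 completes the proof. All estimates are uniform over filters bounded above and below by fixed positive constants, which gives the last assertion. The singular value and concentration bounds used here are in Vershynin (2018). ∎

By passing to almost surely convergent subsequences, both lemmas also hold when $\Lambda_n$ is random, independent of $O$, and converges to $\mu$ in probability.

Exchanging $X$ and $Z$ and taking $K(t)=1/t$ gives $v_X^\top T_{XX}^{-1}v_X\to\int(t+\kappa_\alpha)^{-1}d\nu$. By (7), $\sigma^2_{Y|X}\to\tau(\alpha)$.

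For the completion (4), $v-\hat v$ lies in the range of $\Gamma$, and $\Gamma^\top K(T)^{-1}\hat v=0$. Hence
$$e:=v-\hat v=G_KK(T)^{-1}v.\tag{11}$$
Since $h_K/(\omega_KK)=1-h_K$, Lemma A.2 yields
$$e^\top T^{-1}e\to\mathcal R(K),\qquad e^\top T^{-1}v\to\mathcal C(K):=\int\frac{1-h_K}{t}\,d\nu.\tag{12}$$

### A.3 Theorem 3.1

*Proof.* Take $K_1(t)=1/t$ and $K_2(t)=t$. Then
$$\omega_1=\kappa_\gamma,\quad h_1=\frac{\kappa_\gamma}{t+\kappa_\gamma},\qquad \omega_2=\frac1{\kappa_\alpha},\quad h_2=\frac t{t+\kappa_\alpha}.$$
For the alignment cost, $\Sigma_{YY}\Gamma u=(G_1T-\Gamma\Gamma^\top)v$. By (11), $\Gamma\Sigma_{ZY|X}=G_2T^{-1}v$. Lemma A.2 with $M=1$ gives
$$\tfrac12\Sigma_{YY}\delta_c=v^\top(TG_1G_2-G_2)T^{-1}v\ \to\ \kappa_\alpha\int\frac{\chi t-\kappa_\gamma}{(t+\kappa_\alpha)(t+\kappa_\gamma)}\,d\nu .$$
This limit is jointly continuous in $(\mu,\alpha)$, so $\hat\delta\to\delta$.

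Suppose $\alpha\ne\gamma$, and put $D=\gamma\kappa_\gamma-\alpha\kappa_\alpha=\alpha\tau(\gamma)-\gamma\tau(\alpha)$. Partial fractions give
$$\int h_1h_2\,d\mu=\frac{\kappa_\gamma(\alpha-\gamma)}{\kappa_\gamma-\kappa_\alpha},\qquad 0<\int(1-h_1)h_2\,d\mu=\frac D{\kappa_\gamma-\kappa_\alpha}.$$
Since $\kappa_p$ decreases in $p$, $D$ has the sign of $\alpha-\gamma$. Moreover,
$$\chi t-\kappa_\gamma=\frac{\kappa_\gamma}D\{\alpha(t+\kappa_\alpha)-\gamma(t+\kappa_\gamma)\}.$$
Now (7) and $\kappa_\alpha\kappa_\gamma=\tau(\alpha)\tau(\gamma)$ give (9).

The case $\delta<0$ follows from Proposition 2.1. Let $\delta>0$. We have $\delta_c^2/(4b)\le\ell\le b^5/a^4$. Thus the optimal error reduction $\delta_c^2/(4\ell)$ is bounded below, and $\hat\theta=\hat\delta/(2\ell)$ is within $o_P(1)$ of the optimal $\theta$. It follows that $\sigma^2_{Y|X}-\ell\hat\theta^2\ge a-o_P(1)$. With probability tending to one, the plug-in value of (3) is therefore positive and corresponds to $\hat\theta$. Continuity of (2) finishes the proof. ∎

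### A.4 Theorem 3.2(i)

*Proof.* **Boundary values.** We use the theorems of Fatou and de la Vallée Poussin (Simon, 2005, Chapter 11). The Stieltjes transform of a finite measure has a finite boundary value Lebesgue almost everywhere, with imaginary part $\pi$ times the density. Its imaginary part tends to infinity almost everywhere for the singular part of the measure.

Apply these facts to $\mu$ and $\nu$, and put $k(t)=\lim_{\eta\downarrow0}|g(t+i\eta)|^{-2}$. Subscripts $s$ denote singular parts. By (6) and $\mathrm{Im}(-1/g)=\mathrm{Im}\,g/|g|^2$,
$$k=0\ \ \mu_s\text{-a.e.},\qquad k=\infty\ \ \nu_s\text{-a.e.},\qquad d\nu=k\,d\mu+d\nu_s,\tag{13}$$
and $0<k<\infty$ Lebesgue almost everywhere. For $\alpha<\alpha_c$, set $h_\star=\omega k/(1+\omega k)$. Then (10) reads
$$\int h_\star\,d\mu=\alpha,\qquad \mathcal E=\frac1\omega\int\frac{h_\star}t\,d\mu.$$
We also note that the definition of $\chi_K$ gives
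$$\int(t^{-1}+\chi_K)h_K(1-h_K)\,d\mu=\int t^{-1}h_K\,d\mu.\tag{14}$$

**The filters approach $\mathcal E$.** As $n\to\infty$, the filter (5) converges uniformly to $|g(t+i\eta)|^{-2}+\epsilon$. As $\eta\downarrow0$, this converges $(\mu+\nu)$-almost everywhere to $k+\epsilon$. Let $\omega_\epsilon,h_\epsilon,\chi_\epsilon$ be defined from $k+\epsilon$ as in Section 2.3, with $h_\epsilon=1$ where $k=\infty$.

Strict monotonicity of the equation for $\omega_K$ and bounded convergence show that $\omega_K,h_K,\chi_K$ converge to these quantities. Put $\mathcal E_\epsilon=\omega_\epsilon^{-1}\int t^{-1}h_\epsilon\,d\mu$. By (13), (14) and $(1-h_\epsilon)(k+\epsilon)=h_\epsilon/\omega_\epsilon$,
$$\lim_{\eta\downarrow0}\mathcal R=\mathcal E_\epsilon-\epsilon\int(t^{-1}+\chi_\epsilon)(1-h_\epsilon)^2d\mu,\qquad \lim_{\eta\downarrow0}\mathcal C=\mathcal E_\epsilon-\epsilon\int\frac{1-h_\epsilon}t\,d\mu.$$

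As $\epsilon\downarrow0$, $\omega_\epsilon$ increases. If $\alpha<\alpha_c$, then $\omega_\epsilon\to\omega$ and $h_\epsilon\to h_\star$. Also $\chi_\epsilon$ stays bounded, because $\int h_\star(1-h_\star)d\mu>0$. Both limits therefore tend to $\mathcal E$.

If $\alpha\ge\alpha_c$, then $\omega_\epsilon\to\infty$, since a finite limit would solve the first equation in (10). Both limits lie in $[0,\mathcal E_\epsilon]$, and $\mathcal E_\epsilon\le\alpha/(a\omega_\epsilon)\to0=\mathcal E$.

The error of a candidate is $\mathrm{MSE}_K=\sigma^2+e^\top T^{-1}e$, and $\sigma_K^2=\sigma^2+2e^\top T^{-1}v-e^\top T^{-1}e$. By (12), we can choose a fixed pair $(\eta,\epsilon)$ of reciprocals of integers for which both have limits arbitrarily close to $\tau^\star\ge a$. Such a candidate is retained with probability tending to one.

**Selection.** For each fixed candidate, (12) and continuity of (8) give
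$$\mathrm{MSE}_K-\hat\tau(1)-\hat{\mathcal R}(K)\to0 .$$
This convergence in probability is uniform over $\Lambda_n$, because every sequence of spectra has a weakly convergent subsequence. A diagonal argument gives $J_n\to\infty$ for which the largest discrepancy among all candidates tends to zero, again uniformly.

Retained candidates satisfy $\sigma_K^2\in[a/2,b]$ and $a\le\mathrm{MSE}_K\le2\Sigma_{YY}+2\hat v^\top T^{-1}\hat v\le4b$. Near this range $\mathcal L$ is bounded and Lipschitz. The selected filter therefore satisfies
$$\mathrm{MSE}_K\le\mathcal L(\mathrm{MSE}_K,\sigma_K^2)\le\tau^\star+o_P(1).$$
Boundedness, (2) and $\sigma^2_{Y|X}\to\tau(\alpha)$ give both claims. ∎

### A.5 Theorem 3.2(ii)

*Proof.* We construct a rotation-invariant prior with limiting spectrum $\mu$. We then bound the Fisher information of the predictive law of $Y$, in the manner of Van Trees (1968).

In Steps 1–3, assume that $\mu$ has a density in $C^\infty(\mathbb R)$ that is positive exactly on $(a_1,b_1)$, where $a<a_1<b_1<b$. Then $g(t)$ is smooth. It has positive imaginary part on $(a_1,b_1)$ and is real and nonzero elsewhere. So $k=|g|^{-2}$ is a filter. By (13), $\nu=k\mu$, and by (14), $\mathcal R(k)=\mathcal E$.

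**Step 1: the prior.** Let $V_0(t)=2\int\log|t-s|\,d\mu(s)$, so that $V_0'=-2\,\mathrm{Re}\,g$. Let $U$ vanish on $[a_1,b_1]$ and satisfy
$$U''(t)=\frac{(a_1-t)_+}{(t-a)^3}+\frac{(t-b_1)_+}{(b-t)^3}.$$
Put $V=V_0+U$. Give $\Sigma$ the density
$$\pi(\Sigma)\propto\exp\{-\tfrac n2\mathrm{tr}V(\Sigma)\}$$
on the symmetric matrices with spectrum in $(a,b)$. At distance $x$ from an endpoint, $U$, $|U'|$ and $U''$ have orders $x^{-1}$, $x^{-2}$ and $x^{-3}$. Hence $\pi$, extended by zero, is $C^1$. Its eigenvectors are Haar and independent of its eigenvalues $t_1,\dots,t_n$.

The empirical law $\mu_n$ of the eigenvalues tends to $\mu$, by the standard energy argument (Anderson et al., 2010, Section 2.6). Indeed, with $F(s,t)=\frac12(V(s)+V(t))-\log|s-t|$, their density is proportional to
$$\exp\Big\{-\frac12\sum_{i\ne j}F(t_i,t_j)-\frac12\sum_iV(t_i)\Big\}.$$
Let $\mathcal I(\mu')=\iint F\,d\mu'd\mu'$. Whenever this is finite,
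$$\mathcal I(\mu')-\mathcal I(\mu)=\int U\,d\mu'-\iint\log|s-t|\,d(\mu'-\mu)\,d(\mu'-\mu).$$
The right side is positive for $\mu'\ne\mu$, by positivity of logarithmic energy on measures of total mass zero.

Jensen's inequality under $\mu^{\otimes n}$ bounds the normalizing constant below by $\exp\{-n^2\mathcal I(\mu)/2-O(n)\}$. Outside any weak neighborhood of $\mu$, compactness gives $L,c_0>0$ with $\iint(F\wedge L)\,d\mu'd\mu'\ge\mathcal I(\mu)+c_0$. The probability that $\mu_n$ lies there is at most $\exp\{-c_0n^2/2+O(n)\}$.

**Step 2: the score.** Since $v$ occurs twice in $\Sigma$, we have $\nabla_v\log\pi=-n\xi$ with $\xi=V'(\Sigma)_{WY}$. We claim that
$$\mathbb E\,|\xi-k(T)^{-1}v|^2\to0.\tag{15}$$

First consider $U$. Integration by parts in the eigenvalue density gives
$$\frac n2\,\mathbb E\sum_iU'(t_i)V'(t_i)=\mathbb E\Big[\sum_iU''(t_i)+\sum_{i<j}\frac{U'(t_i)-U'(t_j)}{t_i-t_j}\Big]\le n\,\mathbb E\sum_iU''(t_i).$$
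The inequality holds because $U''\ge0$ first decreases and then increases, so each divided difference is at most $U''(t_i)+U''(t_j)$. Consequently,
$$\frac12\mathbb E\int U'^2d\mu_n\le\mathbb E\int\Big(2U''+\|V_0'\|_\infty|U'|-\frac12U'^2\Big)_+d\mu_n\to0,$$
since the last integrand is bounded, continuous and zero on $[a_1,b_1]$. By rotation invariance, $\mathbb E|U'(\Sigma)_{WY}|^2\le\mathbb E\int U'^2d\mu_n\to0$.

Next, for $\varphi\in C^1[a,b]$,
$$\varphi(\Sigma)_{WY}=\tilde\varphi(T)v,\qquad \tilde\varphi(t)=\int\frac{\varphi(s)-\varphi(t)}{s-t}\,d\mu_Y(s).$$
For $\varphi(s)=(s-\zeta)^{-1}$ this is the block inverse formula. Expansion at $\zeta=\infty$ gives it for polynomials, and approximation in $C^1$ gives the general case.

Take $\varphi=V_0'$. By Lemma A.1, $\tilde\varphi$ converges uniformly and boundedly to the same integral against $\mu$. To evaluate that integral, symmetrize the principal value defining $V_0'$:
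$$\int\frac{V_0'(s)}{s-\zeta}\,d\mu(s)=\iint\frac{(s-\zeta)^{-1}-(s'-\zeta)^{-1}}{s-s'}\,d\mu(s)\,d\mu(s')=-g(\zeta)^2.$$
Subtract $V_0'(t)g(\zeta)$ and let $\zeta=t+i\eta$ with $\eta\downarrow0$. This yields
$$\int\frac{V_0'(s)-V_0'(t)}{s-t}\,d\mu(s)=-g(t)^2+2g(t)\,\mathrm{Re}\,g(t)=|g(t)|^2=\frac1{k(t)},$$
which proves (15).

**Step 3: predictive Fisher information.** Let $(W_0,Y_0)=(W,Y)$ be a fresh observation, and let $(W_i,Y_i)$, $1\le i\le n_C$, be the triplets. Put $\varepsilon_i=Y_i-v^\top T^{-1}W_i$. Let $\mathcal G$ consist of $\mathcal F$, the triplets and $W$.

The law of each $W_i$ depends only on $T$. Given $\mathcal G$, the density of $(Y,v_Z)$ is therefore
$$\Psi(Y,v_Z)\propto\pi(\Sigma)\prod_{i=0}^{n_C}\sigma^{-1}\exp\{-\varepsilon_i^2/(2\sigma^2)\},\qquad \sigma^2=\Sigma_{YY}-v^\top T^{-1}v .$$
It is $C^1$ and compactly supported in $v_Z$. Define
$$r=\frac{G_kT^{-1}W}{n\tau^\star},\qquad S=(\partial_Y+r^\top\nabla_v)\log\Psi .$$
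The vector $r$ is $\mathcal G$-measurable and has $r_X=0$, so $\int r^\top\nabla_v\Psi\,dv_Z=0$. Thus the score of the conditional density of $Y$ is $\mathbb E[S\mid Y,\mathcal G]$. Its Fisher information $\mathcal J$ satisfies $\mathbb E\mathcal J\le\mathbb ES^2$.

Differentiation gives
$$S=-nr^\top\xi-\frac{\varepsilon_0}{\sigma^2}(1-r^\top T^{-1}W)+\sum_{i=1}^{n_C}\frac{\varepsilon_i}{\sigma^2}r^\top T^{-1}W_i-r^\top T^{-1}v\sum_{i=0}^{n_C}\frac{\varepsilon_i^2-\sigma^2}{\sigma^4}.$$
Given $\Sigma$ and all $W_i$, the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$, so the four terms are orthogonal. Since $\mathbb E|r|^2=O(1/n)$, the last two have second moment $O((n_C+1)/n)=o(1)$.

For the first term, (15), (11) and (12) give
$$\mathbb E(nr^\top\xi)^2=\frac{\mathbb E[\xi^\top G_kT^{-1}G_k\xi]}{(\tau^\star)^2}\to\frac{\mathcal R(k)}{(\tau^\star)^2}=\frac{\mathcal E}{(\tau^\star)^2}.$$
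For the second, given $\Sigma$, the variable $r^\top T^{-1}W$ has variance $O(1/n)$ and bounded mean $\mathrm{tr}(G_kT^{-1})/(n\tau^\star)$. By Lemma A.2 this mean tends to $\mathcal E/\tau^\star$. Hence
$$\mathbb ES^2\to\frac{\mathcal E}{(\tau^\star)^2}+\frac{(1-\mathcal E/\tau^\star)^2}{\tau(1)}=\frac1{\tau^\star}.$$

A density on $\mathbb R$ with Fisher information $\mathcal J$ has variance at least $1/\mathcal J$ and differential entropy at least $\frac12\log(2\pi\mathrm e/\mathcal J)$ (Stam, 1959). By Jensen's inequality, every predictor has Bayes risk at least $1/\mathbb ES^2\to\tau^\star$. For every output law $Q$, the chain rule and Gibbs' inequality give
$$\mathbb E\,\mathrm{KL}(P\|Q)\ge\mathrm{Ent}(Y\mid\mathcal G)-\tfrac12\mathbb E\log(2\pi\mathrm e\sigma^2)\ge\tfrac12\log\frac{\tau^\star}{\tau(1)}-o(1).\tag{16}$$

**Step 4: approximation of a general spectrum.** If $\mathcal E=0$, the theorem follows from $\mathrm{KL}\ge0$ and the oracle bound $\sigma^2$ on prediction error. So let $\alpha<\alpha_c$.

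Choose $a<a_1<b_1<b$ with the support of $\mu$ inside $(a_1,b_1)$. Let $\mu^0$ have a smooth density that is positive exactly on $(a_1,b_1)$, and let $\phi_j$ be smooth mollifiers with shrinking supports. For large $j$,
$$\mu^j=(1-1/j)\,\mu*\phi_j+\mu^0/j$$
satisfies the assumptions of Steps 1–3.

We claim that $g_{\mu^j}\to g$ in Lebesgue measure on $[a,b]$. Write $\mu$ as the sum of a measure with smooth compactly supported density, a measure on a compact null set, and a signed remainder $\rho$ of arbitrarily small total variation. Under mollification, the boundary values of the first two parts converge almost everywhere. For $\rho$ and $\rho*\phi_j$, use the weak-type inequality (Loomis, 1946)
$$\mathrm{Leb}\{t:|g_\rho(t+i0)|>x\}\le C\|\rho\|_{\rm TV}/x .$$
This proves the claim.

For fixed $\omega>0$,
$$\frac f{\omega+|g|^2}=\frac{\mathrm{Im}\,g}{\pi(\omega+|g|^2)}$$
is a bounded continuous function of $g$. Both integrals in (10) therefore converge, locally uniformly in $\omega$. The first is strictly increasing in $\omega$, so the roots converge as well. Thus $\tau^\star(\mu^j)\to\tau^\star(\mu)$, and clearly $\tau(1)$ also converges.

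**Step 5: deterministic spectra.** Fix $\varrho>0$, and let $d_1$ be the 1-Wasserstein distance. Modify the given procedure so that it uses CIA whenever $d_1(\hat\mu,\mu)>\varrho$. If $d_1(\mu^j,\mu)<\varrho$, this event has vanishing probability under the prior for $\mu^j$, and the loss of CIA is bounded. On the complementary event, interlacing gives $d_1(\mu_n,\mu)\le2\varrho$ for large $n$.

Both the squared error and $\mathrm{KL}(P\|Q)$ are nonnegative. The Bayes risk of the modified procedure is therefore at most $o(1)$ plus the supremum of the original risk over spectra within $2\varrho$ of $\mu$.

Apply Step 3 and let $j\to\infty$. For every $\varrho$, the lower limit of this supremum is at least $\tau^\star$ for squared error, and at least $\frac12\log(\tau^\star/\tau(1))$ for KL loss. A diagonal choice of $\varrho\downarrow0$ gives $\Lambda_n\to\mu$ with the same bound. Along this sequence,
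$$\mathbb E\,\mathrm{KL}(P\|P_\rho)=\tfrac12\mathbb E\log\frac{\sigma^2_{Y|X}}{\sigma^2}\to\tfrac12\log\frac{\tau(\alpha)}{\tau(1)}.\tag{17}$$
Subtracting gives $\limsup\mathbb E\Delta(Q)\le\Delta^\star$. ∎

### A.6 Theorem 3.3

*Proof.* Part (i) follows from Theorem 3.2 and (17), since $\mathcal E=0$ exactly when $\alpha\ge\alpha_c$.

For (ii), the filter $K_0$ has error $\sigma^2_{Y|X}$, so (12) gives $\mathcal R(K_0)=\tau(\alpha)-\tau(1)$. We must compare this with $\mathcal E$. If $\mu$ is a point mass, both vanish. Otherwise $\nu\ne0$ by (6), and so $\mathcal R(K_0)>0$. If in addition $\alpha\ge\alpha_c$, then $\Delta^\star>0$, and $\mu$ is not a Marchenko–Pastur law of ratio less than one, since those have $\alpha_c=1$.

It remains to treat $\alpha<\alpha_c$. For any filter $K$, with $h=h_K$, we have $\mu$-almost everywhere
$$\omega k(1-h)^2=\frac{h_\star(1-h)^2}{1-h_\star}=\frac{(h-h_\star)^2}{1-h_\star}+h_\star-h^2 .$$
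Since $\int h\,d\mu=\int h_\star\,d\mu$, the definition of $\chi_K$ gives $\int(t^{-1}+\chi_K)(h_\star-h^2)\,d\mu=\omega\mathcal E$. Together with (13), this yields
$$\mathcal R(K)-\mathcal E=\int(t^{-1}+\chi_K)\frac{(h-h_\star)^2}{\omega(1-h_\star)}\,d\mu+\int(t^{-1}+\chi_K)(1-h)^2\,d\nu_s\ \ge\ 0 .$$
Taking $K=K_0$ shows that $\Delta^\star\ge0$. Equality holds exactly when $\nu_s=0$ and $k(t)=\beta t$ $\mu$-almost everywhere for some $\beta>0$.

In that case $d\nu=\beta t\,d\mu$, and (6) becomes
$$\beta\zeta g^2+(\zeta+\beta-\tau(0))\,g+1=0 .$$
Setting $\zeta=0$ shows that $\beta<\tau(0)$. This is the Marchenko–Pastur equation with mean $\tau(0)$ and ratio $\beta/\tau(0)$. Only one of its branches vanishes at infinity, so it determines $\mu$.

Conversely, such a law is absolutely continuous and satisfies this equation. Hence $d\nu=\beta t\,d\mu$, so $\nu_s=0$ and $k=\beta t$ $\mu$-almost everywhere, and $\Delta^\star=0$. ∎
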